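# FINITE CONVERGENCE AND FLUCTUATION BOUNDS FOR INFINITELY MANY CONVEX SETS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arbitrary deterministic schemes which read a sequence of closed convex subsets of a Banach space $E$ and look for a common point. For families whose intersection has an interior point, a convergent scheme exists if and only if $E$ is weakly Lindelöf determined. It can be chosen with a number of fluctuations bounded in terms of the intersection if and only if $E$ has an equivalent uniformly Gâteaux differentiable norm. In both cases finite convergence is possible. For families whose intersection is merely nonempty, a convergent scheme with such a bound for each size of fluctuation exists if and only if $E$ has an equivalent uniformly convex norm.

2020 *Mathematics Subject Classification.* Primary 47J25, 90C25; Secondary 46B03, 46B26.

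*Key words and phrases.* Convex feasibility problem, finite convergence, fluctuation, weakly Lindelöf determined space, uniformly Gâteaux differentiable norm, uniformly convex norm.

## 1. Introduction

Suppose that closed convex subsets $C_1,C_2,\dots$ of a Banach space $E$ have a nonempty intersection $C$, and that a point of $C$ is wanted. Kohsaka and Takahashi [16] applied the hybrid method to the products $P_1P_2\cdots P_n$ of the generalized projections onto these sets, and obtained a sequence converging strongly to a point of $C$. They made two assumptions on the norm: uniform convexity and uniform Gâteaux differentiability.

We ask how far such assumptions can be relaxed when any method is allowed. We keep only one feature of their method, namely that it uses finitely many sets at each step. Thus a *scheme* is any rule

$$x_n=S(C_1,\dots,C_n)\qquad(n=1,2,\dots).$$

Some assumption on $E$ is needed even when $C$ has an interior point. Given a scheme in $\ell^\infty$, put $C_n=\{y:s_ny(n)\ge1\}$, where the signs $s_n=\pm1$ are chosen successively so that $s_{n+1}x_n(n+1)\le0$. Then $C$ contains a ball of radius one, but $d(x_n,C)\ge1$ for every $n$.

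Convergence theorems under other assumptions were proved by Bauschke and Combettes [3] with Bregman distances and by Kimura and Takahashi [15] with the shrinking projection method; see also Tsukada [23]. These concern reflexive spaces. When $C$ has an interior point, Kolobov, Reich and Zalas [17] obtained finitely convergent methods for infinitely many constraints in a Hilbert space.

No scheme has a rate of convergence depending only on $C$, because any number of copies of $E$ can be placed in front of a family. A standard substitute for a rate is a bound on the number of $\varepsilon$-fluctuations; see Avigad and Rute [2]. In online optimization, bounds which hold uniformly over a ball of solutions are known to be tied to uniform convexity; see Srebro, Sridharan and Tewari [22]. We ask for much less. Our bounds may depend in any way on $\varepsilon$ and $C$, provided that they do not depend on the family representing $C$.

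In this paper, we prove three characterizations.

1. Some scheme converges to a common point whenever $\operatorname{int}C\neq\emptyset$ if and only if $E$ is weakly Lindelöf determined (Theorem 3.2).
2. Some scheme does so with fluctuation bounds if and only if $E$ has an equivalent uniformly Gâteaux differentiable norm (Theorem 4.2).
3. Some scheme converges to a common point whenever $C\ne\emptyset$, with fluctuation bounds for every $\varepsilon>0$, if and only if $E$ has an equivalent uniformly convex norm (Theorem 5.1).

Thus, up to renorming, each of the two assumptions in [16] is equivalent to a solvability property of the problem studied there. These statements concern the existence of schemes; we do not claim fluctuation bounds for the particular iteration of [16]. In (1) and (2), our schemes converge finitely, need no reflexivity, and use at most one separating functional per step. The negative results hold for all schemes, even if only weak convergence is required. The last section treats a convex minimization problem.

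Several ideas come from learning theory: Gold's enumeration [8], the perceptron estimate [21], Littlestone's mistake trees [19], and the decomposition of a class according to its mistake bounds, as in Lu [20]. The results from topology and Banach space theory on which we rely are stated in Section 2.

## 2. Preliminaries

All spaces are real. We write $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$, $B_E$ for the closed unit ball, and $B(u,r)=u+rB_E$. A set is *linearly dense* if its linear span is dense. We write each positive integer as

$$n=2^{a(n)-1}(2b(n)-1).$$

Then $a(n)\le n$, and $(a(n),b(n))$ runs through $\mathbb N\times\mathbb N$.

The space $E$ is *weakly Lindelöf determined* (WLD) if it has a linearly dense subset $M$ such that

$$M(f)=\{v\in M:\langle v,f\rangle\ne0\}$$

is countable for every $f\in E^*$. Separable spaces and reflexive spaces are WLD; see [12]. A compact space is *Corson* if it is homeomorphic to a set of countably supported points in some product $\mathbb R^\Gamma$.

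**Lemma 2.1** ([1, 24]; see also [12, Chapter 5])**.** *The space $E$ is WLD if and only if $B_{E^*}$ is Corson in the weak\* topology. If $E$ is WLD and nonseparable, then there are an ordinal $\mu$ and linear projections $Q_\alpha$ $(\alpha\le\mu)$ such that $\|Q_\alpha\|\le1$, $Q_\alpha Q_\beta=Q_{\min\{\alpha,\beta\}}$, and the subspaces*

$$E_\alpha=(Q_{\alpha+1}-Q_\alpha)E\qquad(\alpha<\mu)$$

*have smaller density character than $E$ and have a linearly dense union.*

Let $K$ be a compact Hausdorff space and let $\Delta$ be the diagonal of $K\times K$. In round $n$ of the *diagonal game*, the first player chooses an open set $O_n\supset\Delta$, and the second player chooses a point of $O_n$. The first player wins if every neighborhood of $\Delta$ contains all but finitely many terms of the chosen sequence.

**Lemma 2.2** (Gruenhage [11])**.** *The space $K$ is Corson if and only if the first player has a winning strategy in the diagonal game.*

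A norm is *uniformly Gâteaux differentiable* if, for each fixed $y$, the quotients $(\|x+ty\|-\|x\|)/t$ converge as $t\to0$ uniformly on $\|x\|=1$.

**Lemma 2.3** ([6, 7]; see also [12, Chapter 6])**.** *The following are equivalent:*

1. *$E$ has an equivalent uniformly Gâteaux differentiable norm;*
2. *$E$ is isomorphic to a closed subspace of a Banach space $Y$ for which there are a Hilbert space $H$ and a bounded linear operator $T:H\to Y$ with dense range;*
3. *there is a linearly dense set $M\subset B_E$ which, for each $\varepsilon>0$, can be written as $\bigcup_{n=1}^\infty M_n$ with*
$$\#\{v\in M_n:|\langle v,f\rangle|>\varepsilon\}<n\qquad(n\in\mathbb N,\ f\in B_{E^*}).$$

In (3), it is enough to cover $M$ by countably many sets on each of which these cardinalities are bounded, since we may renumber the sets and insert empty ones.

A norm is *uniformly convex* if

$$\delta_E(t)=\inf\{1-\|(x+y)/2\|:x,y\in B_E,\ \|x-y\|\ge t\}$$

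is positive for $0<t\le2$. We call $v_1,\dots,v_m$ a *$\theta$-chain* if

$$d\bigl(\operatorname{co}\{v_1,\dots,v_k\},\operatorname{co}\{v_{k+1},\dots,v_m\}\bigr)\ge\theta\qquad(1\le k<m).$$

**Lemma 2.4** (James [13], Enflo [5])**.** *If $E$ has no equivalent uniformly convex norm, then $B_E$ contains $\frac12$-chains of every length.*

We now make the notion of a scheme precise. A *family* is an infinite sequence of closed convex subsets of $E$. Let $\mathcal F$ be the class of families with nonempty intersection, and let $\mathcal F^\circ$ be the class of those whose intersection has nonempty interior. A *history* is a finite sequence of closed convex sets with a common point. A *scheme* is any mapping $S$ from histories to $E$; no continuity or computability is assumed. It *solves* (respectively, *weakly solves*) a family if the iterates $x_n=S(C_1,\dots,C_n)$ converge strongly (respectively, weakly) to a point of $\bigcap_iC_i$.

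The *number of $\varepsilon$-fluctuations* of a finite or infinite sequence $\{x_n\}$ is the supremum of the $k$ for which there are indices

$$m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$$

with $\|x_{m_j}-x_{n_j}\|\ge\varepsilon$ for all $j$. For a nonempty closed convex set $C$, let $N_S(C,\varepsilon)$ be the supremum of this number over the iterates of all families with intersection $C$. A history whose sets contain $C$ can be continued by $C,C,\dots$. Hence:

$(*)$ *If all sets of a history contain $C$, then its iterates have at most $N_S(C,\varepsilon)$ $\varepsilon$-fluctuations.*

Our finitely convergent schemes have a special form. A *cutting rule* is a mapping $R$ from finite, possibly empty, sequences of nonzero functionals to $E$. Given a family in $\mathcal F$, put $\sigma_1=\emptyset$ and

$$\begin{cases}x_n=R(\sigma_n);\\ \sigma_{n+1}=\sigma_n&\text{if }x_n\in C_{a(n)};\\ \sigma_{n+1}=(\sigma_n,f)&\text{if }x_n\notin C_{a(n)},\end{cases}\tag{1}$$

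where $f\ne0$ satisfies $\langle y-x_n,f\rangle\ge0$ for all $y\in C_{a(n)}$. Once a choice of separating functionals is fixed, (1) is a scheme.

A *run of $R$ against $C$* is a finite or infinite sequence of nonzero functionals $f_1,f_2,\dots$ such that, with $z_k=R(f_1,\dots,f_{k-1})$,

$$\langle y-z_k,f_k\rangle\ge0$$

for all $y\in C$ and all $k$. If $B(u,r)\subset C$, this gives

$$\langle u-z_k,f_k\rangle\ge r\|f_k\|.\tag{2}$$

**Lemma 2.5.** *Let $C=\bigcap_iC_i\neq\emptyset$. If $R$ has no infinite run against $C$, then the sequence (1) is eventually equal to a point of $C$. If all runs against $C$ have length at most $N$, then $x_{n+1}\ne x_n$ for at most $N$ indices $n$.*

*Proof.* The functionals appended in (1) form a run against $C$, and $x_n$ changes only when a functional is appended. After the last one, $x_n$ is constant and belongs to $C_{a(n)}$. Since $a(n)$ takes every value infinitely often, this point belongs to $C$. □

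Our lower bounds for fluctuations use the next lemma. The *dyadic intervals* of $\{1,\dots,2^L\}$ are this set and the sets obtained from it by repeated halving.

**Lemma 2.6.** *Let $S$ be a scheme, $h$ a history, $Z\subset E$ and $\varepsilon>0$. For each dyadic interval $I$ of $\{1,\dots,2^L\}$, let $K_I$ be a nonempty closed convex set contained in all sets of $h$, with $K_{I'}\subset K_I$ whenever $I'\subset I$. Assume the following:*

1. *$S$ weakly solves every eventually constant family whose intersection is one of the $K_I$;*
2. *if $I',I''$ are the halves of a dyadic interval and $z\in Z$, then $\max\{d(z,K_{I'}),d(z,K_{I''})\}>\varepsilon$.*

*Then we can append to $h$ a nonempty finite decreasing sequence of sets $K_I$ so that the new history $h'$ has one of the following properties: $S(h')\notin Z$; or $h'$ ends with some $K_{\{k\}}$ and its iterates have at least $L$ $\varepsilon$-fluctuations.*

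*Proof.* First append $K_{\{1,\dots,2^L\}}$. Suppose that the current history ends with $K_I$ and has last iterate $z$. Stop if $z\notin Z$ or $I$ is a singleton. Otherwise, choose a half $I'$ of $I$ with $d(z,K_{I'})>\varepsilon$.

If we appended $K_{I'}$ forever, the iterates would converge weakly to some $p\in K_{I'}$, so that

$$\liminf_{n\to\infty}\|x_n-z\|\ge\|p-z\|>\varepsilon.$$

Thus finitely many copies of $K_{I'}$ produce an iterate at distance greater than $\varepsilon$ from $z$. Append these copies and repeat. Each halving gives one more fluctuation, and reaching a singleton takes $L$ halvings. □

## 3. Finite Convergence Theorem

We begin with a criterion for a space to be WLD. The device of applying a strategy to all subsequences is due to Gruenhage [10].

**Lemma 3.1.** *Suppose that a weak\* open neighborhood $W(g_1,\dots,g_k)$ of $0$ is assigned to each nonempty finite sequence in $B_{E^*}$. Suppose also that there is no pair of a point $u\in E$ and a sequence $\{g_k\}\subset B_{E^*}$ satisfying*

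$$g_{k+1}\in W(g_1,\dots,g_k)\quad\text{and}\quad\langle u,g_k\rangle\ge4\qquad(k\in\mathbb N).\tag{3}$$

*Then $E$ is WLD.*

*Proof.* We describe a strategy in the diagonal game on $K=B_{E^*}$. Denote the moves of the second player by $(f_n,f_n')$, and put $g_n=(f_n-f_n')/2\in K$. Let $O_1=K\times K$, and let $O_{n+1}$ consist of all $(f,f')\in K\times K$ such that

$$(f-f')/2\in W(g_{i_1},\dots,g_{i_k})\quad\text{whenever }1\le i_1<\dots<i_k\le n.$$

This is an open set containing the diagonal.

Suppose that $\{g_n\}$ does not converge weak\* to $0$. Then there are $u\in E$ and a subsequence with $\langle u,g_{i_k}\rangle\ge4$ for all $k$. By the choice of the sets $O_n$, this subsequence satisfies (3), which is impossible.

Hence $f_n-f_n'\to0$ weak\*, and all cluster points of $\{(f_n,f_n')\}$ lie on the diagonal. Since $K\times K$ is compact, the first player wins. Lemmas 2.2 and 2.1 show that $E$ is WLD. □

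**Theorem 3.2.** *For a Banach space $E$, the following are equivalent:*

1. *$E$ is WLD;*
2. *some cutting rule has no infinite run against any set with nonempty interior;*
3. *some scheme solves every family in $\mathcal F^\circ$ with eventually constant iterates;*
4. *some scheme weakly solves every family of closed half-spaces in $\mathcal F^\circ$.*

*Proof.* (1) ⇒ (2). Let $M$ be as in the definition of a WLD space. For a finite sequence $\sigma=(f_1,\dots,f_m)$, the rational linear span of $M(f_1)\cup\dots\cup M(f_m)$ is countable. Enumerate it, with repetitions allowed, as $\{w(\sigma,j):j\in\mathbb N\}$. Define $R(\emptyset)=0$ and

$$R(f_1,\dots,f_k)=w\bigl((f_1,\dots,f_{a(k)}),b(k)\bigr).$$

Suppose that $\{f_k\}$ is an infinite run against a set $C$ with nonempty interior. Choose an interior point of the form $u=\sum_{j=1}^lq_jv_j$, where $q_j\in\mathbb Q$ and $v_j\in M$. Let $z$ be the sum of those terms $q_jv_j$ for which $v_j\in\bigcup_kM(f_k)$. Then $\langle u-z,f_k\rangle=0$ for all $k$.

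On the other hand, $z=w((f_1,\dots,f_m),j)$ for some $m$ and $j$. Taking $k$ with $(a(k),b(k))=(m,j)$, we get $z=R(f_1,\dots,f_k)$. By inequality (2), $\langle u-z,f_{k+1}\rangle>0$. This is a contradiction.

Lemma 2.5 gives (2) ⇒ (3), and (3) ⇒ (4) is clear.

(4) ⇒ (1). Let $S$ be such a scheme. For $g\in B_{E^*}$, put

$$G(g)=\{y\in E:\langle y,g\rangle\ge3\}.\tag{4}$$

If $G(g_1),\dots,G(g_k)$ have a common point, put $x_j=S(G(g_1),\dots,G(g_j))$ for $j\le k$ and

$$W(g_1,\dots,g_k)=\{g\in E^*:|\langle x_j,g\rangle|<1/k\ \text{ for }j=1,\dots,k\}.$$

Otherwise, put $W(g_1,\dots,g_k)=E^*$.

Suppose that $u$ and $\{g_k\}$ satisfy the conditions (3) of Lemma 3.1. Every $G(g_k)$ is then a half-space containing $B(u,1)$. Hence $x_j\rightharpoonup p$ for some $p$ with $\langle p,g_k\rangle\ge3$ for all $k$. Since $\{g_k\}$ is bounded, the set

$$\{y\in E:\lim_{k\to\infty}\langle y,g_k\rangle=0\}$$

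is a closed linear subspace, and so it is weakly closed. It contains every $x_j$ by the definition of $W$, but it does not contain $p$. This contradiction and Lemma 3.1 complete the proof. □

**Corollary 3.3.** *Let $E$ be nonseparable, and suppose that countably many functionals separate its points. Then every scheme fails to solve weakly some family of closed half-spaces whose intersection has nonempty interior.*

*Proof.* Let $\{f_k\}$ separate points. If $M$ were as in the definition of a WLD space, then $M\setminus\{0\}=\bigcup_kM(f_k)$ would be countable, and $E$ would be separable. □

This applies to $L^\infty[0,1]$ and to the space of measures $C[0,1]^*$. It also applies to the space of Johnson and Lindenstrauss [14], which has an equivalent Fréchet differentiable norm. So Fréchet differentiability does not guarantee a scheme for $\mathcal F^\circ$. The next section shows that uniform Gâteaux differentiability does.

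## 4. Fluctuation Bounds and Uniform Gâteaux Differentiability

The following lemma is a version, for WLD spaces, of a theorem of Grelier and Raja [9]. We include a short proof by the usual transfinite induction; compare [6].

**Lemma 4.1.** *Let $E$ be WLD. Suppose that, for each $\theta>0$, $E$ is a countable union of sets in each of which the lengths of $\theta$-chains are bounded. Then $E$ has an equivalent uniformly Gâteaux differentiable norm.*

*Proof.* We verify condition (3) of Lemma 2.3 by induction on the density character. If $E$ is separable, take a countable dense subset of $B_E$ and divide it into singletons.

Otherwise, take $Q_\alpha$ and $E_\alpha$ from Lemma 2.1. Each $E_\alpha$ is WLD, as one sees by applying $Q_{\alpha+1}-Q_\alpha$ to the set in the definition. It also inherits the hypothesis on chains. By induction, there are sets $M_\alpha\subset B_{E_\alpha}$ satisfying condition (3) of Lemma 2.3 in $E_\alpha$. Their union $M$ is linearly dense in $E$.

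Fix $\varepsilon>0$, and let $M_\alpha=\bigcup_nM_{\alpha,n}$ be the corresponding decompositions. Write $E=\bigcup_{N=1}^\infty A_N$, where the $\varepsilon$-chains in $A_N$ have length at most $L_N$. The countably many sets

$$M^{n,N}=A_N\cap\bigcup_{\alpha<\mu}M_{\alpha,n}$$

cover $M$. Let $f\in B_{E^*}$, and suppose that

$$\alpha_1<\dots<\alpha_m,\qquad v_i\in A_N\cap M_{\alpha_i,n},\qquad\langle v_i,f\rangle>\varepsilon\quad(i=1,\dots,m).$$

For $y\in\operatorname{co}\{v_1,\dots,v_k\}$ and $y'\in\operatorname{co}\{v_{k+1},\dots,v_m\}$, we have

$$\|y-y'\|\ge\|Q_{\alpha_k+1}(y-y')\|=\|y\|\ge\langle y,f\rangle>\varepsilon.$$

Thus $v_1,\dots,v_m$ is an $\varepsilon$-chain, and $m\le L_N$. It follows that $f$ exceeds $\varepsilon$ at no more than $nL_N$ points of $M^{n,N}$. The same holds for $-f$. Hence

$$\#\{v\in M^{n,N}:|\langle v,f\rangle|>\varepsilon\}\le2nL_N,$$

which finishes the induction. □

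**Theorem 4.2.** *For a Banach space $E$, the following are equivalent:*

1. *$E$ has an equivalent uniformly Gâteaux differentiable norm;*
2. *there is a cutting rule such that, for each set $C$ with nonempty interior, the lengths of the runs against $C$ are bounded;*
3. *some scheme solves every family in $\mathcal F^\circ$, and the number of $n$ with $x_{n+1}\ne x_n$ is bounded by a number depending only on the intersection of the family;*
4. *some scheme $S$ weakly solves every eventually constant family in $\mathcal F^\circ$ and satisfies $N_S(B(u,1),1)<\infty$ for every $u\in E$.*

*Proof.* (1) ⇒ (2). Condition (2) is unchanged by an equivalent renorming. By Lemma 2.3, we may therefore assume that $E$ is a closed subspace of $Y$ and that $T:H\to Y$ has dense range and norm at most one. For each nonzero $f\in E^*$, fix a norm-one extension $\tilde f\in Y^*$ of $f/\|f\|$. For $\delta>0$, let $P_\delta$ be the metric projection of $H$ onto the closed convex set

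$$H_\delta=\{\xi\in H:d(T\xi,E)\le\delta\},$$

which contains $0$.

Divide $\mathbb N$ into consecutive blocks of lengths $1,2,3,\dots$. If $k$ lies in the $j$-th block, put $\delta=2^{-a(j)}$ and

$$\xi_k=\begin{cases}0&\text{if }k\text{ is the first index of its block};\\ P_\delta(\xi_{k-1}+\delta T^*\tilde f_{k-1})&\text{otherwise}.\end{cases}$$

Define $z_k=R(f_1,\dots,f_{k-1})$ to be a point of $E$ with $\|z_k-T\xi_k\|\le2\delta$.

Let $B(u,r)\subset C$. Choose $m\in\mathbb N$ with $\delta=2^{-m}\le r/4$, and choose $w\in H$ with $\|Tw-u\|\le\delta$. Then $w\in H_\delta$. Suppose that a run against $C$ covers the whole $j$-th block, where $a(j)=m$. For each $k$ in this block, inequality (2) gives

$$(w-\xi_k,T^*\tilde f_k)_H=\langle Tw-T\xi_k,\tilde f_k\rangle\ge\langle u-z_k,\tilde f_k\rangle-3\delta\ge r-3\delta\ge\delta.$$

Consequently,

$$\begin{aligned}\|P_\delta(\xi_k+\delta T^*\tilde f_k)-w\|^2&\le\|\xi_k+\delta T^*\tilde f_k-w\|^2\\&\le\|\xi_k-w\|^2-2\delta^2+\delta^2.\end{aligned}$$

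Summing over the block, we obtain $j\delta^2\le\|w\|^2$.

The least $j$ with $a(j)=m$ and $j>\|w\|^2\delta^{-2}$ is at most $\|w\|^2\delta^{-2}+\delta^{-1}$, and no run against $C$ completes that block. Since the first $j$ blocks have at most $j^2$ elements, every run against $C$ has length at most

$$\bigl(\|w\|^2\delta^{-2}+\delta^{-1}\bigr)^2.$$

Lemma 2.5 gives (2) ⇒ (3), and (3) ⇒ (4) is clear.

(4) ⇒ (1). Put $N(u)=N_S(B(u,1),1)$. We first show that $E$ is WLD, using the half-spaces $G(g)$ of formula (4).

Suppose that $G(g_1),\dots,G(g_k)$ have a common point $y$. Then $2y$ is an interior point of their intersection. Starting from the empty sequence, we define a history $h(g_1,\dots,g_k)$ recursively: append to $h(g_1,\dots,g_{k-1})$ the least positive number of copies of $G(g_k)$ for which the last iterate $p_k$ satisfies $\langle p_k,g_k\rangle>2$. This number exists, because endless repetition of $G(g_k)$ gives weak convergence to a point of $G(g_k)$. Put

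$$W(g_1,\dots,g_k)=\{g\in E^*:\langle p_k,g\rangle<1\}.$$

If there is no common point, put $W(g_1,\dots,g_k)=E^*$.

Suppose that $u$ and $\{g_k\}$ satisfy the conditions (3) of Lemma 3.1. Then every $G(g_k)$ contains $B(u,1)$, and

$$\|p_{k+1}-p_k\|\ge\langle p_{k+1}-p_k,g_{k+1}\rangle>1$$

for all $k$. This contradicts $(*)$, since $N(u)<\infty$. By Lemma 3.1, $E$ is WLD.

Next, for $N\in\mathbb N$, put $A_N=\{u\in E:N(u)\le N\}$. Suppose that $A_N$ contains a $5$-chain $v_1,\dots,v_{2^{N+1}}$. For each dyadic interval $I$, put

$$K_I=\operatorname{co}\{v_k:k\in I\}+B_E.$$

These are closed convex sets with nonempty interior. The sets belonging to the two halves of an interval are at distance at least $3$. So Lemma 2.6 applies with $h=(E)$, $Z=E$ and $\varepsilon=1$. It yields a history with at least $N+1$ $1$-fluctuations, all of whose sets contain $B(v_k,1)$ for some fixed $k$. Since $v_k\in A_N$, this contradicts $(*)$.

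For every $\theta>0$, the sets $(\theta/5)A_N$ therefore cover $E$, and in each of them the lengths of $\theta$-chains are bounded. Lemma 4.1 completes the proof. □

By Lemma 2.3, the conditions of Theorem 4.2 hold in every separable space, in $c_0(\Gamma)$, and in $L^1(\mu)$ for every finite measure $\mu$. On the other hand, Kutzarova and Troyanski [18] constructed a reflexive space with no equivalent uniformly Gâteaux differentiable norm. Theorems 3.2 and 4.2 give the following.

**Corollary 4.3.** *There is a reflexive Banach space in which some scheme solves every family in $\mathcal F^\circ$ in finitely many steps, but every scheme $S$ which weakly solves these families satisfies $N_S(B(u,1),1)=\infty$ for some $u$.*

## 5. Fluctuation Bounds and Uniform Convexity

We now drop the assumption of an interior point. A fluctuation bound depending only on $\varepsilon$ and $d(0,C)$ would force uniform convexifiability directly, by Lemmas 2.4 and 2.6. The next theorem shows that a bound with arbitrary dependence on $C$ already does so. Its proof uses the bounds for small fluctuations to force large ones.

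**Theorem 5.1.** *For a Banach space $E$, the following are equivalent:*

1. *$E$ has an equivalent uniformly convex norm;*
2. *some scheme $S$ solves every family in $\mathcal F$ and satisfies $N_S(C,\varepsilon)<\infty$ for all nonempty closed convex sets $C$ and all $\varepsilon>0$;*
3. *some scheme $S$ weakly solves every eventually constant family in $\mathcal F$ and satisfies $N_S(\{u\},\varepsilon)<\infty$ for all $u\in E$ and all $\varepsilon>0$.*

*Proof.* (1) ⇒ (2). This part is standard. Since (2) is unchanged by an equivalent renorming, assume that the norm is uniformly convex. Let $x_n$ be the point of least norm in $C_1\cap\dots\cap C_n$. Then $\|x_n\|$ is nondecreasing and at most $d=d(0,C)$.

If $m<n$ and $\|x_m-x_n\|\ge\varepsilon$, then $\varepsilon/2\le\|x_n\|\le d$ and

$$\|x_m\|\le\|(x_m+x_n)/2\|\le\|x_n\|\bigl(1-\delta_E(\varepsilon/d)\bigr).$$

Thus each $\varepsilon$-fluctuation increases the norm by at least $(\varepsilon/2)\delta_E(\varepsilon/d)$. Their number is therefore bounded in terms of $\varepsilon$ and $d$. In particular, $\{x_n\}$ is a Cauchy sequence, and its limit lies in every $C_i$.

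The implication (2) ⇒ (3) is clear.

(3) ⇒ (1). Let $S$ be as in (3), and suppose that (1) fails. Choose $e\in E$ and $e^*\in E^*$ with $\|e\|=\|e^*\|=\langle e,e^*\rangle=1$, and put $F=\ker e^*$. Since $E$ is isomorphic to $F\oplus_2\mathbb R$, the space $F$ has no equivalent uniformly convex norm.

By a *disc* we mean a set $c+\rho B_F$ which is contained in $2B_E$, where $\rho>0$. Necessarily $\rho\le2$.

*Claim. Let $\ell$ be one of the affine functions $e^*$ and $1-e^*$. Let $U$ and $V$ be discs on which $\ell$ equals $0$ and $1$, respectively, and let $h$ be a history whose sets contain $U\cup V$. Then there are a proper extension $h'$ of $h$ and discs $U'\subset U$ and $V'\subset V$ such that all sets of $h'$ contain $U'\cup V'$ and*

$$\ell(S(h'))>3/4.$$

To prove the claim, write $U=c+\rho B_F$, let $v$ be the center of $V$, and put

$$\varepsilon=\rho/1000,\qquad L=N_S(\{v\},\varepsilon)+1.$$

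Let $V'\subset V$ be a disc with center $v$ and radius at most $\varepsilon$. By Lemma 2.4, there is a $\frac12$-chain $w_1,\dots,w_{2^L}$ in $B_F$. For each dyadic interval $I$, put

$$U_I=c+\frac\rho2\operatorname{co}\{w_k:k\in I\}+\frac{\rho}{16}B_F,\qquad K_I=\overline{\operatorname{co}}\,(U_I\cup V').$$

Then $U_I\subset U$, so $K_I$ is contained in all sets of $h$. For the halves $I',I''$ of an interval, we have

$$d(U_{I'},U_{I''})\ge\rho/4-\rho/8=\rho/8.\tag{5}$$

We check the second hypothesis of Lemma 2.6 for $Z=\{z:\ell(z)\le3/4\}$. Suppose that $z\in Z$ is at distance at most $\varepsilon$ from both $K_{I'}$ and $K_{I''}$. Then there are points

$$p=(1-\lambda)s+\lambda t,\qquad p'=(1-\lambda')s'+\lambda't'$$

within $2\varepsilon$ of $z$, where $s\in U_{I'}$, $s'\in U_{I''}$, $t,t'\in V'$ and $\lambda,\lambda'\in[0,1]$. The function $\ell$ is affine and $1$-Lipschitz, with $\ell(p)=\lambda$ and $\ell(p')=\lambda'$. Hence

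$$\lambda\le3/4+2\varepsilon<4/5,\qquad|\lambda-\lambda'|\le\|p-p'\|\le4\varepsilon.$$

We also have $\|t-t'\|\le2\varepsilon$, $\|t'-s'\|\le4$ and

$$(1-\lambda)(s-s')=(p-p')-\lambda(t-t')-(\lambda-\lambda')(t'-s').$$

Together with (5), this gives

$$25\varepsilon=\rho/40\le(1-\lambda)\|s-s'\|\le4\varepsilon+2\varepsilon+16\varepsilon=22\varepsilon,$$

which is false.

So Lemma 2.6 provides an extension $h'$. All its sets contain $v$, and hence by $(*)$ its iterates have fewer than $L$ $\varepsilon$-fluctuations. Therefore $S(h')\notin Z$. If $K_I$ is the last set of $h'$ and $k\in I$, we may take

$$U'=c+\frac\rho2w_k+\frac\rho{16}B_F.$$

This proves the claim.

The sets $A_N=\{u\in F:N_S(\{u\},1/2)\le N\}$ $(N\in\mathbb N)$ cover $F$. By Baire's theorem, there are $N$ and a disc $U_0\subset B_F$ contained in the closure of $A_N$. Every disc inside $U_0$ then meets $A_N$.

Start with the history $(E)$ and the discs $U_0$ and $e+B_F$. Apply the claim $N+2$ times, alternately with $\ell=e^*$ and $\ell=1-e^*$, exchanging the roles of the two current discs each time. In the resulting history, the values of $e^*$ at $N+2$ successively chosen iterates are alternately greater than $3/4$ and less than $1/4$. Thus there are at least $N+1$ fluctuations of size $1/2$.

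However, all sets of this history contain a common disc inside $U_0$, and therefore a common point $u\in A_N$. This contradicts $(*)$ and completes the proof. □

In Theorem 4.2, one value of $\varepsilon$ was enough. The next result shows that this is not so in Theorem 5.1. It applies, for instance, to $(\sum_n\ell^1_n)_{\ell^2}$, which is separable and reflexive but has no equivalent uniformly convex norm.

**Proposition 5.2.** *Let $E$ be reflexive with an equivalent uniformly Gâteaux differentiable norm, and fix $\varepsilon>0$. Then some scheme $S$ solves every family in $\mathcal F$ and satisfies $N_S(C,\varepsilon)<\infty$ for all nonempty closed convex sets $C$.*

*Proof.* Put $\eta=\varepsilon/3$ and $D_n=C_1\cap\dots\cap C_n$. By weak compactness of $B_E$, the convex sets $D_n+\eta B_E$ are closed and have intersection $C+\eta B_E$. Apply the scheme of Theorem 4.2(3) to them. Its iterates $c_n$ are eventually equal to a point of $C+\eta B_E$, and the number of their changes is bounded in terms of $C$ and $\eta$.

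By Troyanski's theorem (see [4, Chapter VII]), $E$ has an equivalent locally uniformly convex norm $|\cdot|$. This means that $|y_n|\to|y|$ and $|(y_n+y)/2|\to|y|$ imply $y_n\to y$. Let $x_n$ minimize $|\cdot|$ on $D_n'=D_n\cap B(c_n,\eta)$ if this set is nonempty, and let $x_n=c_n$ otherwise. Since $\|x_n-c_n\|\le\eta$, every $\varepsilon$-fluctuation of $\{x_n\}$ requires a change of $c_n$. This gives the bound.

For large $n$, the sets $D_n'$ are nonempty, weakly compact and decreasing. Let $p\in C$ minimize $|\cdot|$ on their intersection. For these $n$, we have

$$|x_n|\le|(x_n+p)/2|\le|p|.$$

Every weak cluster point of $\{x_n\}$ lies in that intersection, so $|x_n|\to|p|$. Hence $x_n\to p$. □

## 6. Application to a Convex Minimization Problem

Let $\varphi,\varphi_1,\varphi_2,\dots:E\to\mathbb R$ be continuous convex functions, and put

$$C=\{x\in E:\varphi_i(x)\le0\text{ for all }i\ge1\},\qquad\alpha=\inf_{x\in C}\varphi(x).$$

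In [16, Section 4], a minimizer is approximated under the assumptions that one exists and that $\alpha$ is known. Here the infimum need not be attained. We fix a real level $\beta>\alpha$ and look for a point of

$$C^\beta=\{x\in C:\varphi(x)\le\beta\}.$$

**Theorem 6.1.** *Let $E$ be WLD and let $R$ be a cutting rule as in Theorem 3.2(2). Assume that $\operatorname{int}C\ne\emptyset$, and put $\varphi_0=\varphi-\beta$. Define $\sigma_1=\emptyset$ and*

$$\begin{cases}x_n=R(\sigma_n);\\ \sigma_{n+1}=\sigma_n&\text{if }\varphi_{a(n)-1}(x_n)\le0;\\ \sigma_{n+1}=(\sigma_n,-g_n)&\text{otherwise},\end{cases}$$

*where $g_n$ is any subgradient of $\varphi_{a(n)-1}$ at $x_n$. Then $\{x_n\}$ is eventually equal to a point of $C^\beta$. If $E$ has an equivalent uniformly Gâteaux differentiable norm and $R$ is as in Theorem 4.2(2), then the number of changes of $x_n$ is bounded by a number depending only on $C^\beta$.*

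*Proof.* Choose $y\in C$ with $\varphi(y)<\beta$ and $u\in\operatorname{int}C$. For small $t>0$, the point $(1-t)y+tu$ is an interior point of $C^\beta$.

If $\varphi_i(x_n)>0$ with $i=a(n)-1$, then

$$\langle z-x_n,-g_n\rangle\ge\varphi_i(x_n)-\varphi_i(z)>0$$

for every $z$ with $\varphi_i(z)\le0$. In particular, $g_n\neq0$. So the iteration has the form (1) for the sets $\{x:\varphi_i(x)\le0\}$ $(i\ge0)$, whose intersection is $C^\beta$. Both assertions follow from Lemma 2.5, which holds for any choice of the separating functionals. □

Neither assumption on $E$ can be weakened for any deterministic method whose $n$-th iterate depends only on $\varphi,\beta,\varphi_1,\dots,\varphi_n$. Indeed, the choice $\varphi=0$, $\beta=1$ and $\varphi_i=d(\cdot,C_i)$ turns such a method into a scheme for $\mathcal F^\circ$, to which Theorems 3.2 and 4.2 apply.
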